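# A Size–IoU Staircase for Conformal Threshold Selection with Nested Masks

Claude

*Autonomous unpublished manuscript*

## Abstract

A conformal prediction set for instance segmentation can be built by selecting model thresholds, shared by all queries, so that one of the resulting masks is likely to have high Intersection-over-Union (IoU) with the object. We determine how small such sets can be made in polynomial time when the masks are nested and the data are IID. A procedure must cover with probability $1-\alpha$ at IoU $\theta$. It is compared with the best threshold set that covers with probability $1-\alpha+\epsilon$ at a higher IoU $\tau$. Up to a factor $1+\epsilon$, the optimal ratio of expected sizes is

$$d=\left\lceil \frac{\log(1/\tau)}{\log(\tau/\theta)}\right\rceil ,$$

whether size counts thresholds or distinct masks, provided that $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Our algorithm attains this ratio from polynomially many calibration points and has finite-sample coverage. The lower bound uses recent hardness results for hypergraph vertex cover and survives the removal of near-duplicate masks. Thus ratio one is attainable exactly when $\theta\le\tau^2$, and the ratio rises by one after each value $\theta=\tau^{1+1/d}$.

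## 1 INTRODUCTION

A segmentation model often has a threshold that decides how far an object extends, and different objects need different thresholds. Lu et al. (2026) turn this observation into a conformal method. They select a set of thresholds on calibration data, apply all of them to a test query, and remove duplicate masks. With high probability, some remaining mask has high IoU with the object.

Their two algorithms leave a gap. The first finds a smallest set of thresholds by exhaustive search, and its coverage is asymptotic. The second runs in polynomial time and has finite-sample coverage, but has no size guarantee. The authors name scalable approximation as a direction for further work. The difficulty is that IoU can rise and fall arbitrarily often as a mask grows, so the selection step is a general set cover problem.

We show that giving up some IoU changes this in a way that can be computed exactly. Along a growing sequence of masks, IoU can have only a bounded number of peaks above $\tau$ that are separated by dips to $\theta$. The largest possible number is

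$$d=d(\tau,\theta)=\left\lceil \frac{\log(1/\tau)}{\log(\tau/\theta)}\right\rceil=\min\{r\in\mathbb Z_{\ge1}:\theta\le\tau^{1+1/r}\}. \tag{1}$$

The same integer turns out to be the price of polynomial running time (Table 1).

**Table 1: The largest guaranteed IoU $\theta=\tau^{1+1/d}$ at size ratio $d$, rounded down.** The rows are the three IoU targets used by Lu et al. (2026).

| $\tau$ | $d=1$ | $d=2$ | $d=3$ | $d=5$ | $d=10$ |
|---|---|---|---|---|---|
| 0.70 | 0.490 | 0.585 | 0.621 | 0.651 | 0.675 |
| 0.75 | 0.562 | 0.649 | 0.681 | 0.708 | 0.728 |
| 0.80 | 0.640 | 0.715 | 0.742 | 0.765 | 0.782 |

Our results assume nested masks and IID data. The benchmark is the best threshold set with coverage $1-\alpha+\epsilon$ at IoU $\tau$.

1. We give a polynomial-time algorithm with finite-sample coverage $1-\alpha$ at IoU $\theta$. Given polynomially many calibration points, with high probability its expected size is at most $(1+\epsilon)d$ times the benchmark. Size may be the number of thresholds or the average number of distinct masks (Theorem 2.1).
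2. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time procedure that shares its thresholds across queries can replace $d$ by a smaller constant. This holds for one-row images of bounded width, and also when size is measured after near-duplicate removal (Theorem 3.1).
3. Both algorithms of Lu et al. can return unboundedly many masks where three suffice (Proposition 3.1). The restriction to shared thresholds in item 2 is necessary: query-dependent selection attains ratio $1+\epsilon$, using a polynomial number of samples whose degree grows as $\theta$ approaches $\tau$ (Proposition 3.2).

### 1.1 Related Work

**Conformal prediction** Conformal Risk Control (CRC) calibrates a monotone loss (Angelopoulos et al., 2024), and we use it as a subroutine. Angelopoulos (2026) and Aldirawi et al. (2026) bound the excess risk for non-monotone losses. They do not study the complexity of finding a small set of parameters. Size guarantees in polynomial time are known for unions of intervals (Gao et al., 2025) and for subgraphs (Gollapudi et al., 2026). The latter work trades size against miscoverage. Here miscoverage is held fixed up to $\epsilon$, and size is traded against IoU.

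**Hitting unions of intervals** When each chosen point has its own cost, unions of $d$ intervals can be hit within factor $d$ (Hochbaum and Levin, 2006), and Mestre (2008) obtains the same factor for partial cover. We borrow the step of keeping the heaviest interval of each union and scaling the fractional solution (see also Gaur et al., 2002). For the number of thresholds, our optimization step could be replaced by Lemma 2.1 together with Mestre's theorem.

The number of distinct masks is a submodular cost, which those results do not cover. The general bound for covering with submodular costs is the number of variables in a constraint (Koufogiannakis and Young, 2013), and here that can be the whole grid. We obtain $d$ through the rounding in Lemma 2.2. It extends systematic sampling (Madow, 1949), and its formula is a nonstationary analogue of the Palm–Khinchin relation between avoidance probabilities and gap lengths.

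**Hardness of approximation** Khot and Regev (2008) showed that factor $d$ is optimal for vertex cover in $d$-uniform hypergraphs under the Unique Games Conjecture. Karthik and Minzer (2026) removed that assumption for $d\ge4$, and OpenAI (2026) proved the conjecture. We use these results as black boxes. The last two are preprints, and a reader who prefers not to rely on them can read the first part of Theorem 3.1 as conditional on the conjecture. Our contribution is to identify which hypergraphs the geometry of IoU can encode, and to preserve the full gap through duplicate removal.

## 2 METHOD

### 2.1 Setting

Fix rational constants $0<\theta<\tau<1$ and $\alpha,\eta\in(0,1)$. We use the setting of Lu et al. (2026):

- A query $X$ is an image with a marked pixel, and $Y$ is the nonempty true mask.
- A model $f$ and parameter values $t_1,\dots,t_k$ give masks $M_j(X)=f(X,t_j)$. We call this sequence the *sweep*. Algorithms receive the sweeps explicitly.
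- The coverage of $J\subseteq[k]$ is $\mu_\tau(J)=\mathbb P\big(\mathrm{IoU}(Y,M_j(X))>\tau\text{ for some }j\in J\big)$, and $\mu_\theta$ is defined in the same way.

**Assumption 1.** The calibration points and the test point are IID copies of $(X,Y)$.

**Assumption 2.** For every query $x$, we have $M_1(x)\subseteq M_2(x)\subseteq\dots\subseteq M_k(x)$.

Assumption 2 holds when one thresholds a score map, takes the query's connected component in the thresholded map, or merges regions along a hierarchy. It places no restriction on $Y$.

**Three measures of size** We consider:

- $c_{\rm par}(J)=|J|$, the number of parameters;
- $c_{\rm dis}(J)=\mathbb E\,|\{M_j(X):j\in J\}|$, the average number of distinct masks;
- $c_\eta(J)$, the average number of masks left by either duplicate removal rule of Lu et al.

Both rules keep a subset of the distinct masks such that every discarded mask has IoU above $\eta$ with a kept one. The first rule keeps a smallest such subset. The second keeps one in which no two masks have IoU above $\eta$. Coverage is measured before this step.

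The first two sizes have a common form. Let $\mathcal B(x)$ be an efficiently computable partition of $[k]$ into intervals, called *cells*. The associated *cell count* is

$$c(J)=\mathbb E\,\big|\{B\in\mathcal B(X):B\cap J\ne\emptyset\}\big|.$$

Singleton cells give $c_{\rm par}$. By Assumption 2, maximal runs of equal masks give $c_{\rm dis}$.

**Selection procedures** A *selection procedure* maps $\epsilon$ and the calibration data to a possibly random set $\hat J\subseteq[k]$, without seeing the test query. It may also abstain by returning all possible masks, as the finite-sample algorithm of Lu et al. does. Abstention counts as coverage one.

**Definition 2.1.** A selection procedure is *$\kappa$-competitive* for a size $c$ if there is a polynomial $p$ with the following property. Take any nested sweep, any distribution, any $\epsilon\in(0,\alpha)$, and any $J^*$ with $\mu_\tau(J^*)\ge1-\alpha+\epsilon$. Given $p(k,1/\epsilon)$ calibration points, there is an event $\mathcal G$ of probability at least $1-\epsilon$ on which the procedure does not abstain, and

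$$\mathbb E\big[c(\hat J)\,\mathbf 1_{\mathcal G}\big]\le(1+\epsilon)\,\kappa\,c(J^*).$$

### 2.2 Witness Intervals

For a labeled query $(x,y)$, split $\{j:\mathrm{IoU}(y,M_j(x))>\theta\}$ into maximal intervals. Call such an interval a *witness* if it contains an index with IoU above $\tau$. Let $\mathcal W(x,y)$ be the family of witnesses. A set that covers $(x,y)$ at $\tau$ hits a witness, and a set that hits a witness covers $(x,y)$ at $\theta$.

**Lemma 2.1.**

(a) *Under Assumption 2, $|\mathcal W(x,y)|\le d$ for all $(x,y)$.*

(b) *There are horizontal pixel segments $y$ and $Q_0\subseteq P_1\subseteq Q_1\subseteq\dots\subseteq P_d\subseteq Q_d$, all containing a common pixel, such that every $P_i$ has IoU above $\tau$ with $y$ and every $Q_i$ has IoU at most $\theta$ with $y$.*

The idea is that recovering from a dip multiplies the intersection with $y$ by more than $\tau/\theta$. After the first peak, the intersection can grow only by a factor $1/\tau$. Proofs of the numbered results are in the Supplementary Material.

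### 2.3 Conformal Selection Algorithm

**Sets as paths** Represent $J\subseteq[k]$ by the increasing path from $0$ to $k+1$ that visits the elements of $J$. Let $z^J=(z^J_{ab})_{0\le a<b\le k+1}$ be the indicator vector of its edges, and let $\mathcal Z_s$ be the convex hull of the vectors $z^J$ with $|J|\le s$. This polytope has a polynomial-size extended formulation: it is the projection of the unit flows in a layered graph that records the number of steps taken.

A path misses an interval $I\subseteq[k]$ exactly when one of its edges jumps over $I$, and at most one edge can do so. Define

$$h_z(I)=1-\sum_{a<\min I,\;b>\max I}z_{ab},\qquad h_z(\emptyset)=0.$$

If $z=\mathbb E z^J$ for a random set $J$, then $h_z(I)=\mathbb P(J\cap I\neq\emptyset)$. We relax size and coverage to

$$N_z(x)=\sum_{B\in\mathcal B(x)}h_z(B),\qquad g_z(x,y)=\min\Big\{1,\sum_{I\in\mathcal W(x,y)}h_z(I)\Big\}.$$

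The first is affine in $z$. The second is concave and piecewise linear.

**Rounding** We want to multiply the hitting probabilities of all intervals by a factor $\lambda$. Witnesses must gain the full factor, and cells must gain no more. A union of independent draws fails the first requirement. Systematic sampling from the marginals $h_z(\{j\})$ can fail the second.

For $0\le a<b\le k+1$, put $G(a,b)=1-\min\{1,\lambda h_z(\{a+1,\dots,b-1\})\}$. Put $G(a,b)=0$ if $a=-1$ or $b=k+2$. Define

$$z^\lambda_{ab}=G(a,b)-G(a-1,b)-G(a,b+1)+G(a-1,b+1). \tag{2}$$

**Lemma 2.2.** *For $z\in\mathcal Z_k$ and $0\le\lambda<\infty$, the vector $z^\lambda$ is a nonnegative unit flow from $0$ to $k+1$. Start a walk at $0$, step from $a$ to $b$ with probability proportional to $z^\lambda_{ab}$, and let $\hat J$ be the set of visited elements of $[k]$. Then, for every interval $I\subseteq[k]$,*

$$\mathbb P(\hat J\cap I\ne\emptyset)=\min\{1,\lambda h_z(I)\}.$$

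---

**Algorithm 1** Conformal selection for a nested sweep

**Input:** calibration data $(X_i,Y_i)_{i=1}^{2n}$, margin $\epsilon\in(0,\alpha)$, cap $s\in[k]$, cells $\mathcal B$

**Output:** parameter indices $\hat J$, or abstention

1. Solve the linear program below, and abstain if it is infeasible:
$$\min_{z\in\mathcal Z_s}\ \frac1n\sum_{i=1}^nN_z(X_i)\quad\text{subject to}\quad\frac1n\sum_{i=1}^ng_z(X_i,Y_i)\ge1-\alpha+\frac{3\epsilon}4.$$
2. With its solution $\hat z$, set $\ell_i(\lambda)=1-\min\{1,\lambda\max_{I\in\mathcal W(X_i,Y_i)}h_{\hat z}(I)\}$. An empty maximum is $0$.
3. Find the least finite $\hat\lambda\ge0$ with $1+\sum_{i=n+1}^{2n}\ell_i(\hat\lambda)\le\alpha(n+1)$. Abstain if there is none.
4. Draw $\hat J$ by Lemma 2.2, using $\hat z$ and $\hat\lambda$.

---

Step 3 solves a piecewise linear inequality with at most $n$ breakpoints, so the algorithm runs in polynomial time. The random sets for different values of $\lambda$ need not be nested. CRC applies because $\ell_i$ is a monotone upper bound on their miss probability.

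**Theorem 2.1.** *Under Assumptions 1 and 2, Algorithm 1 has the following properties for every cell count $c$.*

(a) *For all $n$, $s$ and $\epsilon$, it satisfies $\mathbb E\,\mu_\theta(\hat J)\ge1-\alpha$.*

(b) *Let $|J^*|\le s$, $\mu_\tau(J^*)\ge1-\alpha+\epsilon$ and $\delta\in(0,1)$, and suppose*

$$n\ge\frac{512\,(d^2+s)}{\epsilon^2}\Big(s\ln(k+1)+\ln\frac8\delta\Big).$$

*With probability at least $1-\delta$ over the calibration data, the algorithm does not abstain and*

$$\mathbb E\big[c(\hat J)\mid\text{calibration data}\big]\le(1+\epsilon)\,d\,c(J^*).$$

*In particular, with $s=k$ it is $d$-competitive for $c_{\rm par}$ or for $c_{\rm dis}$, according to the cells used.*

**Near-duplicates** Define the *$\eta$-bands* of a query by grouping its indices according to $\lfloor\log_{1/\eta}|M_j(x)|\rfloor$. Empty masks form a separate band and count as duplicates of one another. The IoU of two nested masks is the ratio of their areas. Hence masks in one band have IoU above $\eta$, and the near-duplicates of any mask occupy at most three bands.

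It follows that the band count lies between $c_\eta$ and $3c_\eta$, for either removal rule. With bands as cells, Algorithm 1 is therefore $3d$-competitive for $c_\eta$. Since $1-\mathrm{IoU}$ is a metric (Levandowsky and Winter, 1971), coverage after removal holds at IoU $\theta+\eta-1$.

## 3 LOWER BOUND AND EXAMPLES

### 3.1 The Ratio Is Optimal

**Theorem 3.1.** *Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Let $c\in\{c_{\rm par},c_{\rm dis},c_\eta\}$ and $0<\kappa<d(\tau,\theta)$. No randomized polynomial-time selection procedure is $\kappa$-competitive for $c$ while guaranteeing $\mathbb E\,\mu_\theta(\hat J)\ge1-\alpha-\epsilon$ at the same sample size.*

*This holds even if the images have one row and width bounded independently of $k$, the model thresholds pixel values, and all masks are segments containing the query pixel.*

*For $d\ge4$, it holds even if both guarantees are required only at one sufficiently small constant $\epsilon$.*

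Theorems 2.1 and 3.1 match for $c_{\rm par}$ and $c_{\rm dis}$ at every pair $\theta<\tau$, including the points where the ratio jumps. Coverage at $\tau$ implies coverage at every $\theta<\tau$, and $d\to\infty$ as $\theta\uparrow\tau$. So, under the same assumption, no constant ratio is possible without giving up some IoU.

**The hard instances** Lemma 2.1(b) lets a query succeed at any prescribed $d$ indices and fail at all others. Such a query encodes a hyperedge. However, it has at most $2d+1$ distinct masks, so duplicate removal would hide most of the cost of selecting too many indices.

We therefore add *counting queries*. Their masks grow rapidly through one block of indices, so each index selected in that block survives duplicate removal. They fit within the fraction $\alpha$ of queries that may be missed. The resulting instances have target coverage just below the best that the sweep can achieve, which is also how Lu et al. choose their targets.

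### 3.2 Baselines

Minimizing the number of parameters and then removing duplicates can be far from minimizing the number of masks. The following statement needs no complexity assumption.

**Proposition 3.1.** *For every $\alpha,\tau,\eta$ and every $R>0$, there are a nested sweep and a distribution with the following properties. Some $J^*$ has $\mu_\tau(J^*)=1-\alpha/2$ and never produces more than three distinct masks. Yet, with probability tending to one as the IID calibration sample grows, both the asymptotic and the finite-sample algorithm of Lu et al. return sets of average size greater than $R$.*

### 3.3 Query-Dependent Selection

Theorem 3.1 cannot be extended to all set predictors. This parallels the difference between proper and improper learning (Pitt and Valiant, 1988). Put

$$q=\left\lceil\frac{2\log\tau}{\log(1-\tau+\theta)}\right\rceil+1,\qquad D=(2k+2)^{q+1}.$$

**Proposition 3.2.** *Under Assumptions 1 and 2, for $\epsilon\in(0,\alpha)$ and $\delta\in(0,1)$, there is a procedure that selects indices after seeing the test sweep and covers at IoU $\theta$ with probability at least $1-\alpha$. Its running time is polynomial in $D$ and the input length. Suppose $\mu_\tau(J^*)\ge1-\alpha+\epsilon$ and there are $n\ge5D^2\epsilon^{-2}\ln(12D/(\epsilon\delta))$ calibration points. Then, with probability at least $1-\delta$, it returns on average at most $(1+\epsilon)c_{\rm dis}(J^*)$ masks.*

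For $\tau=0.7$ and $\theta=0.6$, this sample bound already grows faster than $k^{18}$. The proposition marks the scope of the lower bound and is not meant as a practical method.

## 4 DISCUSSION

For nested masks and shared thresholds, one integer describes the tradeoff between IoU and size in polynomial time. Finite-sample coverage adds no further factor beyond $1+\epsilon$. Neither does counting distinct masks in place of thresholds. A user who accepts a size factor $d$ can guarantee IoU $\tau^{1+1/d}$, and in the worst case cannot guarantee more unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

Some questions are left open. For $c_\eta$, we locate the optimal ratio only between $d$ and $3d$. The Segment Anything experiment of Lu et al. combines three nested sweeps. Listing $m$ sweeps one after another gives at most $md$ witnesses, so the proof of Theorem 2.1 yields ratio $md$ when duplicates are counted within each sweep. We do not know whether this is optimal. Our sample bounds are not optimized, and we report no experiments. Algorithm 1 calibrates its factor $\hat\lambda$ from data, so it may pay much less than $d$ when IoU curves seldom oscillate.

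# Supplementary Material

## A Proof of the Upper Bound

### A.1 Proof of Lemma 2.1

(a) Write $a_j=|y\cap M_j(x)|$ and $b_j=|y\cup M_j(x)|$. Both sequences are nondecreasing. Suppose there are $r\ge1$ witnesses, and choose from them indices $p_1<\dots<p_r$ with IoU above $\tau$. Between $p_i$ and $p_{i+1}$ there is an index $j$ with $a_j\le\theta b_j$. Hence

$$a_{p_{i+1}}>\tau b_{p_{i+1}}\ge\tau b_j\ge\frac\tau\theta\,a_j\ge\frac\tau\theta\,a_{p_i}.$$

Also $a_{p_1}>\tau|y|$ and $a_{p_r}\le|y|$. Therefore $\tau(\tau/\theta)^{r-1}<1$, that is, $r-1<\log(1/\tau)/\log(\tau/\theta)$. By (1), $r\le d$.

(b) By (1), $\tau^d<\theta^{d-1}$. Choose rationals $u\in(\tau,1)$ and $v\in(0,\theta)$ with $u^d\le v^{d-1}$, and put $\rho=u/v$. Choose an integer $L\ge1/v$ for which all of the numbers

$$a_i=Lu\rho^{i-1}\quad(1\le i\le d),\qquad b_i=L\rho^{i-1}\quad(1\le i\le d+1)$$

are integers. Both sequences increase, $b_1=L$, and $a_d=Lu^d/v^{d-1}\le L$.

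Number the pixels of a row by integers and let $y=\{1,\dots,L\}$. For $1\le a\le L\le b$, the segment $S(a,b)=\{L-b+1,\dots,a\}$ contains pixel $1$. It has intersection $a$ and union $b$ with $y$, and it grows with both arguments. Set

$$Q_0=S(1,L),\qquad P_i=S(a_i,b_i),\qquad Q_i=S(a_i,b_{i+1})\quad(1\le i\le d).$$

These segments are nested in the required order. Their IoUs with $y$ are $1/L$, $u$ and $v$, respectively. ∎

### A.2 Proof of Lemma 2.2

Let $J$ be a random set with $\mathbb Ez^J=z$. Write $\phi(t)=\min\{1,\lambda t\}$, which is concave and nondecreasing on $[0,\infty)$.

**Nonnegativity** Suppose $1\le a<b\le k$. Let $p_0,p_1,p_2,p_3$ be the probabilities that $J$ hits

$$\{a+1,\dots,b-1\},\quad\{a,\dots,b-1\},\quad\{a+1,\dots,b\},\quad\{a,\dots,b\},$$

respectively. The last event is the union of the middle two, and the first is contained in both of them. Thus $p_0\le\min\{p_1,p_2\}$ and $p_3\le p_2+(p_1-p_0)$. Monotonicity and then concavity give

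$$\phi(p_3)-\phi(p_2)\le\phi(p_2+p_1-p_0)-\phi(p_2)\le\phi(p_1)-\phi(p_0).$$

So $z^\lambda_{ab}=\phi(p_1)+\phi(p_2)-\phi(p_0)-\phi(p_3)\ge0$.

If exactly one of $a=0$ and $b=k+1$ holds, then (2) reduces to $G(0,b)-G(0,b+1)$ or to $G(a,k+1)-G(a-1,k+1)$. Each is nonnegative because $h_z$ is monotone under inclusion. If both hold, (2) equals $G(0,k+1)\ge0$.

**Flow conservation** Summing (2) telescopes:

$$\sum_{a'\le a,\;b'\ge b}z^\lambda_{a'b'}=G(a,b)\qquad(0\le a<b\le k+1). \tag{3}$$

Since $G(a,a+1)=1$, exactly one unit crosses the cut between $a$ and $a+1$. Comparing the two cuts next to $j\in[k]$ shows that the inflow and outflow at $j$ are equal. Hence $z^\lambda$ is a unit flow.

**Hitting probabilities** By induction on $a$, the walk visits $a\le k$ with probability equal to its outflow. It therefore uses edge $(a,b)$ with probability $z^\lambda_{ab}$. By (3), it jumps over $I=\{a+1,\dots,b-1\}$ with probability $G(a,b)=1-\phi(h_z(I))$. ∎

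### A.3 Proof of Theorem 2.1

**Coverage** This is the CRC argument of Angelopoulos et al. (2024). Condition on the first $n$ points. If the linear program is infeasible, coverage is one. Otherwise $\hat z$ is fixed. Give the test point index $2n+1$, put $\ell_i(\infty)=0$, and write $\hat\lambda=\infty$ for abstention in Step 3.

By Lemma 2.2, conditionally on all $2n+1$ points, the probability of failing to cover the test point at $\theta$ is at most $\ell_{2n+1}(\hat\lambda)$. Let

$$\lambda'=\min\Big\{\lambda\in[0,\infty]:\sum_{i=n+1}^{2n+1}\ell_i(\lambda)\le\alpha(n+1)\Big\}.$$

The minimum exists because the losses are continuous on $[0,\infty)$ and vanish at $\infty$. Since $\ell_{2n+1}\le1$, we have $\lambda'\le\hat\lambda$. Moreover, $\lambda'$ is a symmetric function of the last $n+1$ points. Monotonicity and exchangeability now give

$$\mathbb E\,\ell_{2n+1}(\hat\lambda)\le\mathbb E\,\ell_{2n+1}(\lambda')=\frac1{n+1}\,\mathbb E\sum_{i=n+1}^{2n+1}\ell_i(\lambda')\le\alpha.$$

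**Size** Let $\hat{\mathbb E}$ denote the average over the first $n$ points, and put $\Lambda=s\ln(k+1)$. There are at most $e^\Lambda$ sets with $|J|\le s$. We use four events. By the bound on $n$, each failure probability below is at most $\delta/4$.

*(i) The benchmark is feasible.* Whenever $J^*$ covers at $\tau$, we have $g_{z^{J^*}}=1$. Thus $\mathbb Eg_{z^{J^*}}\ge1-\alpha+\epsilon$. By Hoeffding's inequality, $z^{J^*}$ is feasible in Step 1 except with probability $e^{-n\epsilon^2/8}$.

*(ii) Relaxed coverage generalizes.* Put $\Phi=\sup_{z\in\mathcal Z_s}(\hat{\mathbb E}g_z-\mathbb Eg_z)$, and let $\sigma_i$ be independent random signs. We apply symmetrization, contraction and Massart's lemma (Shalev-Shwartz and Ben-David, 2014, Chapter 26):

$$\mathbb E\Phi\le2\,\mathbb E\sup_{z\in\mathcal Z_s}\frac1n\sum_{i=1}^n\sigma_i\sum_{I\in\mathcal W(X_i,Y_i)}h_z(I)\le2d\sqrt{\frac{2\Lambda}n}\le\frac\epsilon8.$$

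The first inequality uses that $\min\{1,\cdot\}$ is 1-Lipschitz. For the second, the expression is affine in $z$, so its supremum is attained at one of at most $e^\Lambda$ vertices. Each inner sum lies in $[0,d]$ by Lemma 2.1(a). By McDiarmid's inequality, $\Phi\le\epsilon/4$ except with probability $e^{-n\epsilon^2/32}$.

*(iii) Size generalizes.* For nonempty $J$ with $|J|\le s$, the variable $N_{z^J}(X)$ lies in $[1,s]$. The multiplicative Chernoff bound and a union bound give

$$|\hat{\mathbb E}N_z-\mathbb EN_z|\le\frac\epsilon3\,\mathbb EN_z$$

at all these vertices, except with probability $2e^{\Lambda-n\epsilon^2/(27s)}$. The inequality is trivial for $J=\emptyset$, and it extends to $\mathcal Z_s$ by taking convex combinations.

On these three events, feasibility and optimality of $\hat z$ imply

$$\mathbb Eg_{\hat z}\ge1-\alpha+\frac\epsilon2,\qquad\mathbb EN_{\hat z}\le\frac{1+\epsilon/3}{1-\epsilon/3}\,c(J^*)\le(1+\epsilon)\,c(J^*),$$

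where the expectations are over a fresh point.

*(iv) Calibration stops by $d$.* A sum of at most $d$ nonnegative terms is at most $d$ times its largest term. Hence $\ell_i(d)\le1-g_{\hat z}(X_i,Y_i)$. Conditionally on a first half satisfying (i)–(iii), the losses $\ell_i(d)$ in the second half have mean at most $\alpha-\epsilon/2$. Their average is at most $\alpha-\epsilon/4$ except with probability $e^{-n\epsilon^2/8}$. Since $n\epsilon\ge4$, Step 3 then gives $\hat\lambda\le d$.

On all four events, applying Lemma 2.2 to each cell yields

$$\mathbb E[c(\hat J)\mid\text{calibration data}]=\mathbb E_X\sum_{B\in\mathcal B(X)}\min\{1,\hat\lambda h_{\hat z}(B)\}\le d\,\mathbb EN_{\hat z}\le(1+\epsilon)\,d\,c(J^*).$$

Taking $s=k$ and $\delta=\epsilon$ gives Definition 2.1 with $\kappa=d$. ∎

## B Proof of the Lower Bound

### B.1 Hardness Results Needed

Let $\mathrm{vc}(H)$ be the least number of vertices that meet every edge of a hypergraph $H$.

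**Fact B.1** (Khot and Regev, 2008, with OpenAI, 2026, Theorem 1.1; for $d\ge4$ also Karthik and Minzer, 2026, Theorem 4.1). *For every $d\ge2$ and sufficiently small $\gamma>0$, it is NP-hard to distinguish $d$-uniform hypergraphs on $k$ vertices with $\mathrm{vc}(H)\le(1/d+\gamma)k$ from those with $\mathrm{vc}(H)\ge(1-\gamma)k$.*

The cited reductions have vertex weights. The standard conversion replaces each vertex by a number of copies nearly proportional to its weight, and each edge by all combinations of copies. It changes the two densities by an arbitrarily small amount.

**Fact B.2** (Karthik and Minzer, 2026, Theorem 1.6 and Remark 1.8). *For $d\ge4$ and $1<\kappa'<d$, there is a constant $\Delta$ such that approximating $\mathrm{vc}$ within $\kappa'$ is NP-hard on unweighted $d$-uniform hypergraphs of maximum degree at most $\Delta$.*

Fact B.2 is used only for the last sentence of Theorem 3.1.

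### B.2 Two Kinds of Query

Images have one row and pixel values in $[k+1]$. The model returns, as $M_j$, the pixels of value at most $j$. Every nested sequence of masks arises this way: give each pixel the first index at which it appears, or $k+1$ if it never appears. The query pixel is pixel $1$.

**Edge queries** For $e=\{j_1<\dots<j_d\}\subseteq[k]$, take $y$, $P_i$ and $Q_i$ from Lemma 2.1(b). With $j_0=0$ and $j_{d+1}=k+1$, set

$$M_{j_i}=P_i\quad(1\le i\le d),\qquad M_j=Q_i\quad(j_i<j<j_{i+1},\ 0\le i\le d).$$

At both $\theta$ and $\tau$, a set $J$ covers this query exactly when $J\cap e\ne\emptyset$. The query has at most $2d+1$ distinct masks.

**Counting queries** Fix an integer $A>1/\eta$. For a block $K=\{a+1,\dots,a+w\}\subseteq[k]$, let $M_j=\{1,\dots,A^{i(j)}\}$, where

$$i(j)=\begin{cases}0&j\le a,\\ j-a&j\in K,\\ w+1&j>a+w.\end{cases}$$

The true mask is $\{1,\dots,\lceil A^{w+1}/\theta\rceil\}$, so no index covers this query at $\theta$. Distinct masks in the sweep have IoU at most $1/A<\eta$. Duplicate removal therefore keeps every distinct mask produced by $J$. Their number lies between $|J\cap K|$ and $|J\cap K|+2$.

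### B.3 Proof of Theorem 3.1

Suppose the procedure exists. We turn it into an approximation algorithm for vertex cover. Fix a rational $\gamma\in(0,1)$, to be chosen at the end, and put $w=\lceil4(2d+1)/(\alpha\gamma)\rceil$. Let $H$ be a $d$-uniform hypergraph on $[k]$ with $m\ge1$ edges. We may assume $k\ge w$, since smaller instances can be solved directly. Let $\epsilon>0$ satisfy

$$\epsilon\le\min\Big\{\frac\alpha2,\ \gamma,\ \frac{\gamma(1-\alpha)k}{3m}\Big\}. \tag{4}$$

**The distribution** Partition $[k]$ into $\lceil k/w\rceil\le2k/w$ consecutive blocks of length at most $w$. With probability $1-\alpha+\epsilon$, draw the query of a uniformly random edge. Otherwise, draw the counting query of a uniformly random block. All images fit in a row whose width depends only on $\alpha,\tau,\theta,\eta$ and $\gamma$.

Let $\mathrm{miss}(J)$ be the number of edges disjoint from $J$. Then

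$$\mu_\theta(J)=\mu_\tau(J)=(1-\alpha+\epsilon)\Big(1-\frac{\mathrm{miss}(J)}m\Big). \tag{5}$$

Put $\beta=(\alpha-\epsilon)/\lceil k/w\rceil$. We have $\beta\ge\alpha w/(4k)$, and hence $\beta\gamma k\ge2d+1$. The terms $|J\cap K|$ from the counting queries contribute exactly $\beta|J|$ to the average size. All other terms contribute between $0$ and $2d+1$. Thus, for $c=c_{\rm dis}$ and $c=c_\eta$,

$$\beta|J|\le c(J)\le\beta(|J|+\gamma k)\qquad\text{for all }J\subseteq[k]. \tag{6}$$

For $c=c_{\rm par}$, (6) holds with $\beta=1$.

**The procedure returns a small set** Let $J^*$ be a minimum vertex cover. By (5), $\mu_\tau(J^*)=1-\alpha+\epsilon$. Draw $p(k,1/\epsilon)$ calibration points and run the procedure. With $\mathcal G$ as in Definition 2.1, (6) gives

$$\mathbb E\big[|\hat J|\,\mathbf 1_{\mathcal G}\big]\le\kappa(1+\gamma)\big(\mathrm{vc}(H)+\gamma k\big)\le\kappa\,\mathrm{vc}(H)+3d\gamma k.$$

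**The set misses few edges** The coverage guarantee, (5) and $\mathbb P(\mathcal G^c)\le\epsilon$ imply

$$1-\alpha-\epsilon\le\epsilon+(1-\alpha+\epsilon)\Big(1-\frac{\mathbb E[\mathrm{miss}(\hat J)\mathbf 1_{\mathcal G}]}m\Big).$$

Together with (4), this gives $\mathbb E[\mathrm{miss}(\hat J)\mathbf 1_{\mathcal G}]\le3\epsilon m/(1-\alpha)\le\gamma k$.

Form $S$ by adding to $\hat J$ one vertex from each missed edge. If the procedure abstains, set $S=[k]$. Then $S$ is always a vertex cover. Outside $\mathcal G$ we use $|S|\le k$, and obtain

$$\mathbb E|S|\le\kappa\,\mathrm{vc}(H)+(3d+2)\gamma k. \tag{7}$$

**Conclusion** Take equality in (4). Then $1/\epsilon$ is polynomial in the size of $H$, so $S$ is computed in randomized polynomial time. Choose $\gamma$ small enough that $\kappa/d+(4d+2)\gamma\le1-2\gamma$.

Suppose $d\ge2$. In the first case of Fact B.1, (7) gives $\mathbb E|S|\le(1-2\gamma)k$. By Markov's inequality, $|S|<(1-\gamma)k$ with probability at least $\gamma$. In the second case this never happens. Repetition distinguishes the two cases, so $\mathrm{NP}\subseteq\mathrm{BPP}$.

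If $d=1$, take all $k$ singletons as edges. Then $|S|=k$ always, which contradicts (7) directly.

**A constant margin** Let $d\ge4$. Choose $\kappa'$ with $\max\{1,\kappa\}<\kappa'<d$, and take $\Delta$ from Fact B.2. After isolated vertices are deleted, $m\le\Delta k$ and $k\le dm\le d\Delta\,\mathrm{vc}(H)$. Choose $\gamma$ so that $\kappa+(3d+2)d\Delta\gamma<\kappa'$.

Every constant $\epsilon\le\min\{\alpha/2,\gamma(1-\alpha)/(3\Delta)\}$ now satisfies (4). By (7) and Markov's inequality, $S$ is a $\kappa'$-approximate cover with constant probability. Fact B.2 again gives $\mathrm{NP}\subseteq\mathrm{BPP}$. ∎

## C Proofs of the Propositions

### C.1 Proof of Proposition 3.1

Use the queries of Section B.2 with a value $\theta\in(\tau^2,\tau^{3/2}]$, so that $d=2$. Let $k=3r$, and take the $2r$ edges $\{\lceil i/2\rceil,r+i\}$ for $i\in[2r]$. Each index in $[r]$ meets two edges, and each other index meets one. With probability $1-\alpha/2$, draw a uniform edge query. Otherwise, draw the counting query of the block $[r]$.

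The set $J^*=\{r+1,\dots,3r\}$ covers every edge query. On such a query it produces only masks among $Q_1,P_2,Q_2$. On the counting query it produces one mask.

Put $\xi=(1-\alpha)/(1-\alpha/2)<1$. The distribution has finite support, so the following hold with probability tending to one. Every set with empirical coverage at least $1-\alpha$ meets at least $2\xi r$ edges. Every set that meets more than $2\xi r$ edges has empirical coverage at least $1-\alpha$.

A minimum empirical cover $J$ therefore has at most $\lfloor\xi r\rfloor+1$ elements. It meets at most $|J|+|J\cap[r]|$ edges, so $|J\cap[r]|\ge\xi r-1$.

With probability tending to one, the greedy ranking of the finite-sample algorithm lists $[r]$ first. Any prefix that passes its calibration test meets at least $2\xi r$ edges, and so contains at least $\xi r$ elements of $[r]$. If no prefix passes, the algorithm returns all masks.

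In each case, the counting query alone contributes at least $(\alpha/2)(\xi r-1)$ to the average size. This exceeds $R$ for large $r$. ∎

### C.2 Proof of Proposition 3.2

**Coverage is local** Put $\eta_0=1-\tau+\theta$. For each query, consider the $\eta_0$-bands of its nonempty masks, which are adjacent intervals of $[k]$. Represent each band by its first index. Call a band *good* if it contains an index with IoU above $\tau$. By the triangle inequality, the representative of a good band has IoU above $\tau+\eta_0-1=\theta$.

A mask with IoU above $\tau$ has area in $(\tau|y|,|y|/\tau)$. Hence all good bands lie among at most $q$ consecutive bands.

**Local laws** A *window* is a tuple of at most $q$ adjacent nonempty intervals of $[k]$. There are at most $(k+1)^{q+1}$ windows. A *local law* $\pi$ assigns to each window $\omega$ a distribution $\pi_\omega$ on subsets of its intervals. We require consistency: deleting the first or last interval of $\omega$ must give the corresponding marginal of $\pi_\omega$.

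Local laws form a polytope with at most $D$ coordinates, all in $[0,1]$. Every $J\subseteq[k]$ defines one, by selecting exactly the intervals that it hits.

Given $\pi$ and a test query, select its bands from left to right. Draw each decision from its conditional law in the window formed with its $q-1$ predecessors, or with all predecessors if there are fewer. This is the junction tree construction (Wainwright and Jordan, 2008). By consistency and induction, the preceding decisions have the correct marginal at each step. So every window $\omega$ of bands has law $\pi_\omega$. Return the representatives of the selected bands.

**Estimation** For a labeled query, the expected number of returned masks is a sum of coordinates of $\pi$. So is the probability of selecting a good band, computed in the shortest window that contains all good bands (it is zero if there are none). Thus size and a lower bound on coverage are linear in $\pi$. Their at most $2D$ coefficients are expectations of observable indicators.

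By Hoeffding's inequality, all these coefficients are estimated within $\epsilon/(3D)$, except with probability

$$4D\exp\big(-2n\epsilon^2/(9D^2)\big)\le\epsilon\delta/3.$$

On this event, both linear functions are estimated within $\epsilon/3$, uniformly in $\pi$.

The procedure minimizes empirical size subject to the empirical coverage bound being at least $1-\alpha+2\epsilon/3$. It abstains if this program is infeasible or if $n$ is below the stated bound. Its coverage is at least $1-\alpha+\epsilon/3-\epsilon\delta/3\ge1-\alpha$.

On the estimation event, the local law of $J^*$ is feasible. Its size is at most $c_{\rm dis}(J^*)$, because different bands contain different masks. The selected law therefore has size at most $c_{\rm dis}(J^*)+2\epsilon/3$. Since $c_{\rm dis}(J^*)\ge1$, this is at most $(1+\epsilon)c_{\rm dis}(J^*)$. ∎
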